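# Sketching Earth-Mover Distance with Fewer Measurements than Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

McGregor and Stubbs showed that the Earth-Mover distance between two $k$-point multi-sets, on a known $n$-node graph with $t$ independent cycles, can be $(1+\epsilon)$-approximated from $O(\epsilon^{-2}t\operatorname{polylog} nk)$ linear measurements. We improve this in two ways for every fixed $\epsilon$, counting real-valued measurements and placing no limit on post-processing time. First, $t$ can be replaced by the size of a feedback vertex set, with a power of $\log n$ that depends on $\epsilon$. Second, $o(t)$ measurements suffice on every graph, with no dependence on $n$ or $k$, although the factor saved over $t$ grows extremely slowly. We also show that the original bound is optimal up to polylogarithmic factors for small $\epsilon$: if $\epsilon\le c/\log^4 t$, for a suitable constant $c$, then some graphs require $\Omega(\epsilon^{-2}t/\log^{10}t)$ bits.

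## 1 Introduction

Let $d$ be the shortest-path metric of a connected graph $G=(V,E)$ on $n$ nodes, and let $A$ and $B$ be multi-sets of $k$ nodes each. Their *Earth-Mover Distance* (EMD) is

$$\mathrm{EMD}(A,B)=\min_{\pi}\sum_{a\in A}d(a,\pi(a)),$$

where the minimum is over bijections from $A$ to $B$. A linear sketch for EMD is a random matrix, chosen with knowledge of $G$ only, such that the distance can be estimated from the product of the matrix with the difference of the two frequency vectors. Its size is its number of rows. Such a sketch can be maintained as points are inserted and deleted, and sketches of separate data sets can be added.

Embeddings into $\ell_1$ give small sketches with approximation factor $O(\log n)$ on every graph [7, 8], but their distortion is unbounded even on planar grids [9]. On those grids, Andoni et al. [2] obtain a constant factor with size an arbitrarily small power of $n$. For a factor $1+\epsilon$, Brody et al. [6] treated the cycle. The closest work to ours is that of McGregor and Stubbs [16]. They express EMD as an $\ell_1$-regression problem in $t=|E|-n+1$ variables and obtain size $O(\epsilon^{-2}t\operatorname{polylog} nk)$ on every graph. We know of no later improvement in the dependence on $t$. Subspace sketches, such as those of Backurs et al. [4], also have size at least linear in the number of variables.

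### 1.1 Our Techniques and Results

Edges have unit length unless we say otherwise. A *feedback vertex set* is a set of nodes whose removal leaves a forest.

1. *Small Feedback Vertex Sets:* For fixed $\epsilon$, size $O_\epsilon(\tau\log^{C(\epsilon)}n)$ suffices for a $(1+\epsilon)$-approximation if $G$ has a feedback vertex set of size $\tau\ge1$. One can always take $\tau\le\max(t,1)$. Wheels, fans and $K_{2,n-2}$ have $\tau\le2$ and $t=\Theta(n)$, so for them the bound drops from near-linear to polylogarithmic. Our exponent $C(\epsilon)$ is exponential in $1/\epsilon$. See Section 3.

2. *Arbitrary Graphs:* For fixed $\epsilon$, size $o(t)$ suffices on every graph, regardless of $n$, $k$ and the edge lengths. This is an asymptotic statement, and the convergence is far too slow for practical use. See Section 4.

3. *Lower Bounds:* For $\epsilon\le c/\log^4t$, some graphs require $\Omega(\epsilon^{-2}t/\log^{10}t)$ bits, even for non-linear sketches. For small fixed $\epsilon$, some graphs require $\Omega_\epsilon(t^{1-O(\epsilon^{1/4})})$ bits. Thus no exponent of $t$ or $\tau$ below 1 is achievable in bits for all fixed $\epsilon$. See Section 5.

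As in [16], the upper bounds count the rows of a real matrix. They hold for all real input vectors, so they do not rely on packing several integers into one measurement. We do not bound the post-processing time or the space needed to store the matrix.

**Technical Approach.** The regression approach estimates the cost of every candidate flow. We instead enumerate a much smaller set of guesses about the dual solution, each of which leaves a problem that can be handled by sampling.

For the first result, we guess the potential on the feedback vertex set. The remaining forest can be contracted to bounded depth, and we evaluate it by nested precision sampling [3].

For the second result, we drop flow conservation at a few nodes and guess prices for violating it. This leaves a problem that a local algorithm can solve, in the spirit of [15], and whose value can therefore be sampled, as in [17]. Guessing one price per node would cost more than the sampling saves. An energy-increment argument, modelled on the strong regularity lemma [1], shows that at some scale far fewer guesses are needed.

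The lower bound combines Boolean hidden hypermatching [10, 18] with the reduction from indexing to gap Hamming distance [12].

## 2 Preliminaries

**Notation.** We write $x_+=\max(x,0)$, and $a\pm b$ for a number within $b$ of $a$. Constants hidden in $O_\epsilon(\cdot)$ depend only on $\epsilon$. We assume that $\epsilon$ is below a small absolute constant.

**Flows and potentials.** A flow $f$ is a real vector on arbitrarily oriented edges, and $\partial f$ is its net outflow at each node. For edge lengths $\ell_e$ and a vector $\mu\in\mathbb R^V$ with sum zero, linear programming duality gives

$$\|\mu\|_G:=\min_{\partial f=\mu}\sum_e\ell_e|f_e|=\max_{\phi\ 1\text{-Lipschitz}}\langle\phi,\mu\rangle .$$

This equals $\mathrm{EMD}(A,B)$ when $\mu$ is the difference of the frequency vectors. An *$\epsilon$-sketch for $G$* is a linear sketch that, for each $\mu$, yields $(1\pm\epsilon)\|\mu\|_G$ with probability at least $2/3$. The median of $O(\log\delta^{-1})$ copies fails with probability at most $\delta$. We also use the fact that the unit ball of an $r$-dimensional normed space has an $\eta$-net of size at most $(3/\eta)^r$, for $\eta\le1$.

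**Sketches for $\ell_1$-norms and sums.**

**Theorem 1** (Indyk [11])**.** *Let $\Xi$ have $O(\gamma^{-2}\log\delta^{-1})$ rows of independent standard Cauchy entries. For each $x$, the median of the numbers $|(\Xi x)_i|$ is $(1\pm\gamma)\|x\|_1$ with probability at least $1-\delta$.*

The same bound holds simultaneously for all $x$ in a fixed two-dimensional subspace. Indeed, the events $|\langle\xi,x\rangle|\le\theta$ for a row $\xi$ then correspond to strips in a plane. These have bounded VC-dimension, so their empirical frequencies converge uniformly.

Let $\mathcal F$ be a family of functions on $\mathbb R^N$ that vanish at $0$ and are 1-Lipschitz in $\ell_1$. A *$\gamma$-sketch for $\mathcal F$* is a linear sketch that, for each $F\in\mathcal F$ and each $x$, yields $F(x)\pm\gamma\|x\|_1$ with probability at least $2/3$. The matrix may not depend on $F$. The next lemma is a form of precision sampling [3]; see [2] for the related case of sums of norms.

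**Lemma 2.** *If $\mathcal F$ has a $\gamma$-sketch of size $q\ge1$, then the functions $(x_1,\dots,x_n)\mapsto\sum_iF_i(x_i)$, with all $F_i\in\mathcal F$, have an $O(\gamma)$-sketch of size $q\cdot\operatorname{poly}(\gamma^{-1}\log n)$.*

*Proof.* Assume that $\gamma$ is small and $x\neq0$. Let $a_i=F_i(x_i)+2\|x_i\|_1$, which lies between $\|x_i\|_1$ and $3\|x_i\|_1$. By Theorem 1 it suffices to estimate $\sum_ia_i$, and we may assume that we know a number $\theta\in[\gamma^2\|x\|_1,2\gamma^2\|x\|_1]$.

Draw independent uniform $u_i\in[0,1]$. Conditioning on $\min_i u_i\ge1/(100n)$ and applying Markov's inequality shows that $\sum_i\|x_i\|_1/u_i=O(\log n)\|x\|_1$ with probability $0.98$. Hash the indices into $O(\gamma^{-3}\log n)$ buckets. In each bucket, apply constantly many copies of the given sketch, and an $\ell_1$ sketch, to the sum of the vectors $x_i/u_i$.

Multiplying the bucket of $i$ by $u_i$ gives sketches of a vector that, with probability $0.95$, is within $\gamma\theta u_i$ of $x_i$. Take medians over $O(\log n)$ repetitions with the same $u_i$. With probability $0.99$ we obtain, for all $i$,

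$$|\hat a_i-a_i|\le\gamma'(a_i+\theta u_i),\qquad\text{where }\gamma'=6\gamma .$$

Let $T_i(a)$ equal $\max(a,\theta)$ if $a\ge\theta u_i$, and $0$ otherwise. This function is non-decreasing. For fixed $a\ge0$ it has mean $a$ and variance at most $\theta a$. If $\hat a_i\ge\theta u_i$ then $\hat a_i\le(1+4\gamma')a_i$, and if $a_i\ge\theta u_i$ then $\hat a_i\ge(1-2\gamma')a_i$. Hence

$$T_i((1-2\gamma')a_i)\le T_i(\hat a_i)\le T_i((1+4\gamma')a_i).$$

Chebyshev's inequality, applied to the sums of the two outer terms, gives $\sum_iT_i(\hat a_i)=\sum_ia_i\pm O(\gamma)\|x\|_1$ with the required probability. □

## 3 Small Feedback Vertex Sets

**Theorem 3.** *For every $\epsilon$ there is a constant $C(\epsilon)$ such that every connected $n$-node graph with unit lengths and a feedback vertex set of size $\tau\ge1$ has an $\epsilon$-sketch of size $O_\epsilon(\tau\log^{C(\epsilon)}n)$.*

Let $S$ be the feedback vertex set. For $v\notin S$, let $s(v)$ be a nearest node of $S$, and let $r(v)=d(v,s(v))\ge1$. Root each tree of $G-S$ and write $p(v)$ for the parent of $v$. We will cut these trees into pieces and then contract all but a bounded number of levels in each piece.

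**Cutting.** Set $\lambda=0$ at the roots and $\lambda(v)=\lambda(p(v))+1/r(v)$ elsewhere. Choose $\xi$ uniformly from $[0,1/\epsilon)$, and cut the edge above $v$ if $(\lambda(p(v)),\lambda(v)]$ meets $\xi+\epsilon^{-1}\mathbb Z$. The resulting rooted trees are the *pieces*. Let $G'$ consist of the pieces together with a *link* of length $d(v,s)$ between each $s\in S$ and each other node $v$. Put $W=\|\mu\|_{G'}$.

For a non-root node $v$ of a piece, let $x_v$ be the sum of $\mu$ over its subtree in the piece. For the root $o$ of a piece, let $x_o$ be $r(o)$ times the sum of $\mu$ over the piece. Let $\mu_S\in\mathbb R^S$ be obtained from $\mu$ by moving the mass of each piece to $s(o)$. Define the *slopes* of a potential $\phi$ by $g_v=\phi(v)-\phi(p(v))$ and $g_o=(\phi(o)-\phi(s(o)))/r(o)$. Then

$$\langle\phi,\mu\rangle=\langle\phi|_S,\mu_S\rangle+\sum_{v\notin S}g_vx_v .\tag{1}$$

**Lemma 4.** *With probability $0.99$, $W=(1\pm O(\epsilon))\|\mu\|_G$. Moreover, with $\Gamma=e^{2/\epsilon}$, the following always hold.*

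1. *A node $v$ in the piece with root $o$ has $r(o)/\Gamma\le r(v)\le\Gamma r(o)$ and depth at most $\Gamma r(o)/\epsilon$.*
2. *$\|x\|_1=O_\epsilon(W)$, and $|\langle\psi,\mu_S\rangle|=O_\epsilon(W)$ for every 1-Lipschitz $\psi$ on $S$.*

*Proof.* Distances in $G'$ are at least those in $G$. The edge above $v$ is cut with probability $\epsilon/r(v)$, and a detour through $s(v)$ then adds at most $2r(v)$ to its length. So $W\ge\|\mu\|_G$ and $\mathbb EW\le(1+2\epsilon)\|\mu\|_G$. Markov's inequality gives the first claim.

Along a downward path in a piece, the values $1/r(v)$ at non-root nodes sum to at most $1/\epsilon$. Also $|\ln r(v)-\ln r(p(v))|\le2/r(v)$. These two facts give part 1.

A unit of flow on an edge of a piece changes $x$ by $1$ in $\ell_1$. A unit on a link at $v\notin S$ changes it by $r(o)$ plus the depth of $v$, which is $O_\epsilon(1)$ times the length of the link. Links within $S$ do not change it. Hence $\|x\|_1=O_\epsilon(W)$. For the last claim, extend $\psi$ to a 1-Lipschitz function on $G'$ and use Eq. 1. □

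**Contracting.** Fix the pieces, and let $\gamma$ be small in terms of $\epsilon$, with $1/\gamma$ an integer. In the piece with root $o$, let $\beta=\lceil\gamma r(o)\rceil$ and split the depths $1,2,\dots$ into blocks of $\beta$ consecutive depths. Choose one depth uniformly from each block, independently over blocks and pieces.

Put $\ell_v=\beta$ at the chosen depths, $\ell_o=1$, and $\ell_v=0$ elsewhere. Thus $\mathbb E\ell_v=1$. Call $v$ *kept* if $\ell_v>0$, and put $\hat x_v=\ell_vx_v$. Under the ancestor relation, the kept nodes form a forest with $O_\epsilon(1/\gamma)$ levels.

A 1-Lipschitz function $\psi$ on $S$ and labels $\hat g_v\in[-1,1]$ on the kept nodes determine a potential $\hat\phi$. It equals $\psi$ on $S$, has slope $\ell_v\hat g_v$ at kept nodes, and has slope zero elsewhere. Call $(\psi,\hat g)$ *admissible* if

$$|\hat\phi(v)-\psi(s)|\le(1+\epsilon)d(v,s)\qquad\text{for all }v\notin S,\ s\in S .$$

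Let $\Psi$ be a $\gamma$-net, in the Lipschitz norm, of the 1-Lipschitz functions on $S$ modulo constants. We may take $|\Psi|\le(3/\gamma)^\tau$. Define

$$\hat W=\max\Big(\langle\psi,\mu_S\rangle+\sum_{v\text{ kept}}\hat g_v\hat x_v\Big),\tag{2}$$

where the maximum is over admissible pairs with $\psi\in\Psi$ and all labels in $\gamma\mathbb Z$.

A single depth may carry most of $x$, so $\hat W$ itself need not be close to $W$. The next lemma corrects for this.

**Lemma 5.** *If $\gamma$ is sufficiently small in terms of $\epsilon$, then with probability $0.9$,*

$$\hat W-\|\hat x\|_1+\|x\|_1=(1\pm2\epsilon)W .$$

*Proof.* Fix an optimal flow and an optimal potential $\phi$ in $G'$, and let $g$ be the slopes of $\phi$. For non-root $v$, let $f_v$ be the flow from $v$ to its parent. Then $a_v=x_v-f_v$ is the net flow leaving the subtree of $v$ through links. Let $W_o$ be the cost incurred on the links at the piece with root $o$, so that $\sum_oW_o\le W$. At any one depth of this piece, $\sum_v|a_v|\le\Gamma W_o/r(o)$.

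Consequently, for any fixed numbers with $|b_v|\le2|a_v|$ at the non-root nodes,

$$\mathbb E\Big(\sum_v(\ell_v-1)b_v\Big)^2=O_\epsilon(\gamma)W^2 .\tag{3}$$

To see this, note that pieces with $\beta=1$ contribute nothing. In the other pieces $\beta\le2\gamma r(o)$, and each of the $O_\epsilon(1/\gamma)$ blocks contributes an independent mean-zero term of magnitude $O_\epsilon(\gamma W_o)$.

*Upper bound.* By Eq. 1, the objective in Eq. 2 is $\langle\hat\phi,\mu\rangle$. Evaluating it along the optimal flow bounds it by $\sum_v\ell_v|f_v|+(1+\epsilon)(W-\sum_v|f_v|)$. Therefore

$$\hat W-\|\hat x\|_1+\|x\|_1\le(1+\epsilon)W+\sum_v(\ell_v-1)(|f_v|-|x_v|),$$

and Eq. 3 applies to the last sum.

*Lower bound.* Take $\psi=\phi|_S$. Take $\hat g=g$ at the roots and throughout the pieces with $\beta=1$. In any other piece, put $\sigma=\gamma^{1/4}r(o)$, and let $\bar\phi(v)$ be the value of $\phi$ at the ancestor of $v$ just above its block. Working downwards, give each kept node the label in $[-1,1]$ closest to $g_v$ for which

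$$|\hat\phi(v)-\bar\phi(v)|\le\sigma .$$

Such a label exists because $\bar\phi$ starts at $\phi(o)$ and changes by at most $\beta$ per block. Every node of the piece then satisfies $|\hat\phi(v)-\phi(v)|\le\sigma+2\beta$.

Condition on a node $v$ being kept. For each earlier block $i$, let $Y_i=\sum_w(\ell_w-1)g_w$, summed over the ancestors $w$ of $v$ in that block. These variables are independent, have mean zero, and are bounded by $2\beta$. If all their partial sums are at most $\sigma-\beta$ in absolute value, then no label on the path to $v$ differs from $g$. By Kolmogorov's inequality, $\hat g_v\ne g_v$ has conditional probability $O_\epsilon(\gamma^{-1}\beta^2/\sigma^2)=O_\epsilon(\sqrt\gamma)$. Hence

$$\mathbb E\sum_{v\text{ kept}}|\hat g_v-g_v|\,|\hat x_v|=O_\epsilon(\sqrt\gamma)W .$$

Now round $\psi$ to $\Psi$ and the labels to $\gamma\mathbb Z$. By Lemma 4, this changes each $\hat\phi(v)-\psi(s)$ by $O_\epsilon(\gamma)d(v,s)$, and the objective by $O_\epsilon(\gamma)W$ in expectation. Since also $\sigma+2\beta=O_\epsilon(\gamma^{1/4})d(v,s)$, the rounded pair is admissible. We obtain

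$$\hat W-\|\hat x\|_1+\|x\|_1\ge W-\sum_v(\ell_v-1)(|x_v|-g_vx_v)-\mathcal E,$$

where $\mathcal E\ge0$ has mean $O_\epsilon(\sqrt\gamma)W$. Complementary slackness gives $g_vf_v=|f_v|$, so $0\le|x_v|-g_vx_v\le2|a_v|$ and Eq. 3 applies again. For small $\gamma$, Markov's inequality completes both bounds. □

### 3.1 Sketch Details

A *program* on a rooted forest specifies, for each node, which sequences of labels are allowed on the path from the root to that node. Labels come from a finite set $\Lambda\subset[-1,1]$. The program is *feasible* if some labelling obeys all these rules. Its value at $x$ is then the maximum of $\sum_vg_vx_v$ over such labellings. This value is 1-Lipschitz in $\ell_1$ and vanishes at $0$.

**Lemma 6.** *Fix $h$, $\Lambda$ and $\gamma'>0$. The values of the feasible programs on a given forest with at most $n$ nodes and $h$ levels have a $\gamma'$-sketch of size $O(\log^{O(h)}n)$.*

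*Proof.* Add unconstrained nodes with input zero, so that the forest consists of $n$ complete $n$-ary trees. We use induction on $h$. The value on one tree is a maximum over the root labels that can be extended to an allowed labelling. Each term is that label times the root's input, plus the value of a program on the forest below. So it suffices to store the root's input and constantly many copies of the sketch for $h-1$ levels. Lemma 2 then sums over the $n$ trees. Each level multiplies the error by a constant and the size by $\operatorname{polylog}n$. □

*Proof of Theorem 3.* For each $\psi\in\Psi$, the maximization over labels in Eq. 2 is a program on the kept nodes with input $\hat x$. Whether it is feasible does not depend on $\mu$.

We store the $\tau$ entries of $\mu_S$, $\ell_1$ sketches of $x$ and $\hat x$, and $O_\epsilon(\tau)$ copies of the sketch of Lemma 6. All of these are linear in $\mu$. By a union bound over $\Psi$, with probability $0.99$ the medians give every feasible program's value within $\gamma'\|\hat x\|_1$. With probability $0.99$ we also have $\|\hat x\|_1\le100\|x\|_1=O_\epsilon(W)$. So for small enough $\gamma'$ we estimate the quantity in Lemma 5 within $\epsilon W$. Lemma 4 and a rescaling of $\epsilon$ finish the proof. □

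## 4 Arbitrary Graphs

**Theorem 7.** *For all $\epsilon,\alpha>0$ there is a $t_0$ such that every connected graph with positive edge lengths and $t\ge t_0$ independent cycles has an $\epsilon$-sketch of size at most $\alpha t$.*

**The core.** Take a spanning tree and mark the endpoints of the $t$ remaining edges. In the smallest subtree containing these nodes, also mark the nodes of degree at least 3. This subtree and the $t$ remaining edges split at the marked nodes into $m$ paths, where $t\le m\le5t$. Regard these paths as the edges of a multigraph $H$, with $\ell_e$ the length of path $e$. Every circulation in $G$ is constant along each path and zero off the paths. The cost incurred off the paths is therefore the $\ell_1$-norm of a linear function of $\mu$, and Theorem 1 estimates it.

Represent a flow $f$ by the vector $u\in\mathbb R^m$ with $u_e=\sum_{j\in e}\ell_jf_j$, orienting each path consistently. Circulations form a subspace $Z$. Let $X=Z^\perp$. The flows with $\partial f=\mu$ form a set $z+Z$, where $z\in X$ is linear in $\mu$. The cost on path $e$ is

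$$h_e(u_e)=\|y_e+u_e\theta_e\|_1,$$

where $\theta_e=(\ell_j/\ell_e)_{j\in e}$, and $y_e$ is a vector with sum zero that is linear in $\mu$. Each $h_e$ is convex and 1-Lipschitz, and $h_e(x)\ge|x|$. It remains to estimate

$$\mathrm{OPT}=\min_{u\in z+Z}\sum_eh_e(u_e).$$

Let $u^*$ be a minimizer. Then $\|u^*\|_1\le\mathrm{OPT}$, and so for every $w$,

$$\sum_eh_e(w_e)\le2\,\mathrm{OPT}+\|w\|_1 .\tag{4}$$

By optimality, the objective has a subgradient $g^*$ at $u^*$ in the set $\mathcal K=\{c\in X:\|c\|_\infty\le1\}$. Thus

$$\sum_eh_e(u_e)+\langle g^*,z-u\rangle\ge\mathrm{OPT}\qquad\text{for all }u\in\mathbb R^m .\tag{5}$$

Until the last step of the proof, we assume that $\mathrm{OPT}\le m$ and aim for additive error $O(\epsilon m)$. The parameters below are constants, and $m$ is large compared with them.

**Relaxing conservation.** For a node set $N$ of $H$, let $Z(N)\supseteq Z$ represent the flows on $H$ that are conserved outside $N$. Note that $\dim Z(N)-\dim Z\le|N|$.

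**Lemma 8.** *For $1\le M<2m$ there is a set of at most $2m/M$ nodes with the following property. For every superset $N$ of it, $Z(N)$ is the kernel of a matrix $R=R^2$ with entries in $[-1,1]$ and at most $2M$ non-zero entries in each row and column.*

*Proof.* Root a minimum spanning tree $T$ of $H$, and weight each node by its degree in $H$. Repeatedly select a deepest node whose remaining subtree has weight above $M$, and remove that subtree. This selects at least one and at most $2m/M$ nodes. If $N$ contains them, every component of $T-N$ has weight at most $M$.

Contract $N$ to one node. Let $T'$ be a minimum spanning tree of the contracted copy of $T$, rooted at that node. The endpoints of any edge $e$ are joined in $T$, and hence in $T'$, by edges no longer than $e$.

Let $R$ reroute the flow on each edge along its path in $T'$. Then $R^2=R$ and $\ker R=Z(N)$. The non-zero entries are $\pm\ell_{e'}/\ell_e$ for $e'$ on the path of $e$, and so lie in $[-1,1]$. Such a path meets at most two components of $T-N$, which bounds the number of entries in a column. The subtree below an edge of $T'$ lies in one component, so at most $M$ edges are routed through that edge. This bounds the rows. □

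**Guessing the prices.** Fix $D\ge1$, and let $J=\lceil D^2/\epsilon^2\rceil$ and $\eta=\epsilon/(3DJ)$. Take $M_1,\dots,M_{J+1}$ with $M_1=1$ and $M_{j+1}\ge2M_j$. Let $N_j$ be the union of the sets that Lemma 8 gives for $M_j,\dots,M_{J+1}$, so that $|N_j|\le4m/M_j$. Put $Z_j=Z(N_j)$ and $X_j=Z_j^\perp$. Then $X_1\subseteq X_2\subseteq\dots\subseteq X$.

The seminorms $|c|_j=\min_{x\in X_j}\|c-x\|_\infty$ on $X$ are non-increasing in $j$. Take an $\eta$-net of $\mathcal K$ for $|\cdot|_j$. For each net point $\xi$, take the vector of least Euclidean norm in the convex set

$$\mathcal K_j(\xi)=\{c\in\mathcal K:|c-\xi|_j\le2j\eta\}.$$

Let $\mathcal C_j$ be the set of these vectors. Since $X/X_j$ has dimension at most $|N_j|$, we may assume

$$\log|\mathcal C_j|\le(4m/M_j)\log(3/\eta).\tag{6}$$

We also guess a vector $w$ that accounts for the large entries of $u^*$. For $u\in\mathbb R^m$, let $\bar u_e$ be the point of $[w_e-D,w_e+D]$ nearest to $u_e$. The function $h^w_e(u_e)=h_e(\bar u_e)+4|u_e-\bar u_e|$ is convex. Define

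$$L(w,j,c)=\min_{u\in z+Z_j}\Big(\sum_eh^w_e(u_e)+\langle c,z-u\rangle\Big).$$

The next lemma shows that the relaxation at level $j$ needs only the guesses from level $j+1$. We can make these as few as we like by increasing $M_{j+1}$.

**Lemma 9.** *If $\|w\|_1\le m$, then*

$$\mathrm{OPT}-8\epsilon m\ \le\ \max_{j\le J}\ \max_{c\in\mathcal C_{j+1}}L(w,j,c)\ \le\ \mathrm{OPT}+5\sum_e(|u^*_e-w_e|-D)_+ .$$

*Proof.* For the upper bound, substitute $u=u^*$ and use $\langle c,z-u^*\rangle=0$.

For the lower bound, let $\xi^j$ be a net point with $|g^*-\xi^j|_j\le\eta$, and let $c^j\in\mathcal C_j$ be the corresponding vector. Then $|c^j-g^*|_j\le(2j+1)\eta$, and so $c^j\in\mathcal K_{j+1}(\xi^{j+1})$. Because $c^{j+1}$ has least norm in this convex set,

$$\|c^{j+1}-c^j\|_2^2\le\|c^j\|_2^2-\|c^{j+1}\|_2^2 .$$

The right-hand sides sum to at most $m$. By Cauchy–Schwarz, the average of $\|c^{j+1}-c^j\|_1$ over $j\le J$ is at most $m/\sqrt J\le\epsilon m/D$.

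Choose $\zeta^j\in X$ with $g^*-c^j+\zeta^j\in X_j$ and $\|\zeta^j\|_\infty\le(2j+1)\eta\le\epsilon/D$. Put

$$\Delta^j=c^{j+1}-c^j+\zeta^j\qquad\text{and}\qquad g=g^*+\Delta^j .$$

Then $\Delta^j\in X$, $g-c^{j+1}\in X_j$ and $\|g\|_\infty\le4$. For every $u\in z+Z_j$,

$$\begin{aligned}
\sum_eh^w_e(u_e)+\langle c^{j+1},z-u\rangle
&=\sum_eh^w_e(u_e)+\langle g,z-u\rangle\\
&\ge\sum_eh_e(\bar u_e)+\langle g,z-\bar u\rangle\\
&\ge\mathrm{OPT}+\langle\Delta^j,z-\bar u\rangle\\
&\ge\mathrm{OPT}+\langle\Delta^j,u^*-w\rangle-D\|\Delta^j\|_1 .
\end{aligned}$$

The first inequality uses $\|g\|_\infty\le4$, and the second is Eq. 5. The third uses $z-u^*\perp\Delta^j$ and $\|\bar u-w\|_\infty\le D$.

Now average over $j$. By telescoping, the average of the vectors $\Delta^j$ has $\ell_\infty$-norm at most $2/J+\epsilon\le3\epsilon$, while $\|u^*-w\|_1\le2m$. The average of $D\|\Delta^j\|_1$ is at most $2\epsilon m$. So some $j$ has $L(w,j,c^{j+1})\ge\mathrm{OPT}-8\epsilon m$. □

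**Guessing the large flows.** Let $\mathcal W(T)=\{w\in(T\mathbb Z)^m:\|w\|_1\le m\}$. Counting integer vectors of norm at most $m/T$ gives

$$\log|\mathcal W(T)|=O(m\log(2T)/T).\tag{7}$$

Rounding $u^*$ towards zero gives a vector $w\in\mathcal W(T)$ with

$$|u_e^*-w_e|\le\min(|u_e^*|,T)\qquad\text{for all }e.\tag{8}$$

Let $I=\lceil1/\epsilon\rceil$ and $1=D_1<\dots<D_{I+1}$. For each $i\le I$, carry out the construction above with $D=D_i$. Write $J_i$, $M_{i,j}$, $\mathcal C_{i,j}$ and $L_i$ for the resulting objects.

**Lemma 10.** $\displaystyle\min_{i\le I}\ \min_{w\in\mathcal W(D_{i+1})}\ \max_{j\le J_i}\ \max_{c\in\mathcal C_{i,j+1}}L_i(w,j,c)=\mathrm{OPT}\pm8\epsilon m$.

*Proof.* Lemma 9 gives the lower bound. For the upper bound, choose $w$ by Eq. 8 with $T=D_{i+1}$. Then

$$(|u_e^*-w_e|-D_i)_+\le\min(|u_e^*|,D_{i+1})-\min(|u_e^*|,D_i).$$

Summed over $i$ and $e$, the right side is at most $\|u^*\|_1\le m$. For some $i$ the sum over $e$ is therefore at most $\epsilon m$, and Lemma 9 applies. □

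### 4.1 Local Evaluation

Fix $i,j,w,c$. Write $D=D_i$ and $M=M_{i,j}$, and let $R$ be the matrix of Lemma 8 with kernel $Z_j$. Substituting $x=u-w$ gives

$$L_i(w,j,c)=\sum_eh_e(w_e)+\langle c,z-w\rangle+Q(z-w,h),\tag{9}$$

where

$$Q(a,h)=\min_{x\in a+\ker R}\sum_e\chi_e(x_e)\qquad\text{and}\qquad\chi_e(x)=h_e^w(w_e+x)-h_e(w_e)-c_ex .$$

We use this definition for any convex 1-Lipschitz functions $h_e$. The function $Q$ is 5-Lipschitz in $a$ with respect to $\ell_1$, and replacing one $h_e$ changes it by at most $2D$.

Call $e$ and $e'$ adjacent if $R_{ee'}$ or $R_{e'e}$ is non-zero. This defines a graph of degree at most $4M$ on the edges of $H$. From now on, distances between edges and balls $B(e,\rho)$ refer to this graph.

**Lemma 11.** *There are constants $\rho$ and $C$, depending only on $\epsilon,D,M$, and functions $F_e(a,h)$ that read their input only on $B(e,\rho)$, such that*

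$$|F_e|\le C\Big(1+\sum_{e'\in B(e,\rho)}|(Ra)_{e'}|\Big),$$

*and $\sum_eF_e=Q(a,h)\pm\epsilon m$ whenever $\|Ra\|_1\le6Mm$.*

*Proof.* Let $b=Ra$ and $\kappa_e(g)=\max_{|x|\le D}(gx-\chi_e(x))$. The function $\kappa_e$ is convex and $D$-Lipschitz. The convex conjugate of $\chi_e$ equals $\kappa_e$ on the interval $I_e=[-4-c_e,4-c_e]$ and is infinite elsewhere. Every $g\perp\ker R$ satisfies $g=R^Tg$. So by duality, $Q$ is the maximum of

$$\Phi(s)=\langle s,b\rangle-\sum_e\kappa_e((R^Ts)_e)$$

over those $s\in[-5,5]^m$ for which every *violation* $v_e(s)=\operatorname{dist}((R^Ts)_e,I_e)$ is zero. In coordinate $e$, the function $\Phi$ has Lipschitz constant at most $\bar b_e=|b_e|+2MD$. Under the hypothesis, $\sum_e\bar b_e\le8MDm$.

We first replace the constraints by penalties. Let $\gamma=\epsilon/(160M^2D)$. For $s$ in the cube, put

$$U=\{e:v_e(s)>\gamma\}\qquad\text{and}\qquad\omega_e=\min(1,\gamma\operatorname{dist}(e,U)).$$

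Write $\omega s$ for the coordinatewise product. Then $(R^T(\omega s))_e$ is within $10M\gamma$ of $\omega_e(R^Ts)_e$. The latter is within $\gamma$ of $I_e$, because $0\in I_e$ and $\omega$ vanishes on $U$. Since $I_e\supseteq[-3,3]$, the vector $s'=\omega s/(1+4M\gamma)$ has no violations. Moreover,

$$\Phi(s)-\Phi(s')\le20M\gamma\sum_e\bar b_e+5\sum_{e:\,\omega_e<1}\bar b_e\le\epsilon m+\sum_ep_ev_e(s),$$

where $p_e=(5/\gamma)\sum_{e'\in B(e,1/\gamma)}\bar b_{e'}$. So the maximum over the cube of the concave function $\tilde\Phi=\Phi-\sum_ep_ev_e$ lies in $[Q,Q+\epsilon m]$.

Coordinate $e$ of a supergradient of $\tilde\Phi$ is bounded by $A_e=\bar b_e+\sum_{e'}|R_{ee'}|p_{e'}$. By the degree bound, $\sum_eA_e\le C'm$ for a constant $C'$. Run $T$ steps of projected supergradient ascent from $0$, with step size $5/(A_e\sqrt T)$ in coordinate $e$. Online gradient ascent on $[-5,5]$ with these parameters has regret at most $5A_e\sqrt T$ [19]. Summing over coordinates, the average of $\tilde\Phi$ over the iterates is within $5C'm/\sqrt T$ of its maximum. Choose a constant $T$ that makes this at most $\epsilon m$.

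Let $F_e$ be the average over the iterates of $s_eb_e-\kappa_e((R^Ts)_e)-p_ev_e(s)$. Choose supergradients term by term, by a fixed rule. Each step then passes information over a constant distance, so $F_e$ is local. The bound on $|F_e|$ follows from $|s_e|\le5$ and $|(R^Ts)_e|\le10M$. □

### 4.2 Sketch Details

Fix a large constant $K$. The sketch has three independent parts.

**(a) An approximation to $z$.** Let $\Pi$ be the orthogonal projection onto $X$, so that $z=\Pi u^*$. By Eq. 8, some $w\in\mathcal W(K)$ has $\|z-\Pi w\|_2^2\le K\|u^*\|_1\le Km$.

Store a Gaussian sketch of $z$ with $O(\log|\mathcal W(K)|+\log m)$ rows. By the Johnson–Lindenstrauss lemma [13], with probability $1-1/m$ it preserves all the norms $\|z-\Pi w\|_2$ within a factor $1\pm1/2$. Choosing the candidate $\Pi w$ that is nearest in the sketch gives an explicit vector $\hat z$ with

$$\|z-\hat z\|_2\le3\sqrt{Km}.\tag{10}$$

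**(b) The costs of the guesses.** Store an $\ell_1$ sketch of the concatenation of the $y_e$, with $O(\epsilon^{-2}\log(m\sum_i|\mathcal W(D_{i+1})|))$ rows. By linearity and Eq. 4, with probability $1-1/m$ this gives $\sum_eh_e(w_e)\pm3\epsilon m$ for every guess $w$.

**(c) Sampled neighbourhoods.** Fix $i$ and put $\gamma=\epsilon/D_i$. The *summary* of an edge $e$ consists of $z_e$ and an independent Cauchy sketch of $y_e$ of constant size. For each $j\le J_i$, we sample $q_{i,j}$ edges uniformly and independently, and store the summaries in their balls of radius $\rho$.

For the analysis, imagine that every edge has a summary. By the remark after Theorem 1, with probability $1-\gamma/2$ the summary gives $(1\pm\gamma)h_e(x)$ for all $x$ at once. Let $\tilde h_e$ be a convex 1-Lipschitz function consistent with these estimates, or zero if there is none. On success, $|\tilde h_e-h_e|\le3\gamma h_e$, so $\chi_e$ changes by at most $3\gamma(2h_e(w_e)+D_i)$ at every point. With probability $1-1/m$, at most $\gamma m$ summaries fail. By Eq. 4, replacing $h$ with $\tilde h$ then changes $Q$ by $O(\epsilon m)$ for every guess.

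**Lemma 12.** *There is a constant $C_{i,j}$, depending only on $\epsilon,K,D_i,M_{i,j}$, with the following property. If $q_{i,j}\ge C_{i,j}\log\delta^{-1}$ and the events in (a)–(c) hold, then for each $w$ and $c$ we can estimate $L_i(w,j,c)$ within $O(\epsilon m)$ with probability $1-\delta$ over the samples.*

*Proof.* Sampling could miss a few large terms $F_e$, so we use $\hat z$ to deal with those directly. We have $R(z-w)=R(u^*-w)$, which has $\ell_1$-norm at most $4Mm$. By Eq. 10, $\|R(\hat z-w)\|_1\le10M\sqrt K\,m$. Let

$$U=\{e:|(R(\hat z-w))_e|>\Theta\},$$

and let $U^+$ be the set of edges within distance $2\rho$ of $U$. For a sufficiently large constant $\Theta$, we have $|U^+|\le\epsilon^2m/(9KD)$.

On $U^+$, replace $z_e$ by $\hat z_e$ and $\tilde h_e$ by zero. By Cauchy–Schwarz and Eq. 10, this moves $z$ by at most $\epsilon m$ in $\ell_1$. So it changes $Q$ by $O(\epsilon m)$, and Lemma 11 applies to the modified input. Let $F_e$ be the resulting terms.

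If $e$ is within distance $\rho$ of $U$, then $B(e,\rho)\subseteq U^+$, and we can compute $F_e$ without any summaries. For every other $e$, the ball avoids $U$. Then $|F_e|$ is at most a constant times

$$1+\sum_{e'\in B(e,\rho+1)}|z_{e'}-\hat z_{e'}| .$$

By Eq. 10 and the degree bound, the squares of these terms sum to at most a constant times $m$. The same is true of the terms $c_e(z_e-\hat z_e)$. Both kinds of term can be computed at a sampled edge, so a median of sample means estimates their total within $\epsilon m$. Finally, $\langle c,\hat z-w\rangle$ is known, and part (b) supplies the first term of Eq. 9. □

*Proof of Theorem 7.* Apply Lemma 12 with $1/\delta=mIJ_i\,|\mathcal W(D_{i+1})|\,|\mathcal C_{i,j+1}|$. By a union bound and Lemma 10, we obtain $\mathrm{OPT}\pm O(\epsilon m)$ with probability $1-O(1/m)$. By Eqs. 6 and 7, the number of rows used for the pair $(i,j)$ is at most

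$$C'_{i,j}\Big(\frac{m}{M_{i,j+1}}+\frac{m\log(2D_{i+1})}{D_{i+1}}+\log m\Big),$$

where $C'_{i,j}$ depends only on $\epsilon,K,D_i,M_{i,j}$.

We choose the parameters in order. Given $D_i$, choose $M_{i,2},M_{i,3},\dots$ successively, so that for each $j$ the first term contributes at most $m/(KIJ_i)$. Then choose $D_{i+1}$ so that the second term does too, for all $j$, and so that $\epsilon^{-2}\log|\mathcal W(D_{i+1})|\le m/K$. The total size is

$$O\Big(\frac{m\log K}{K}\Big)+O_{\epsilon,K}(\log m).$$

Since $t\le m\le5t$, this is at most $\alpha t$ if first $K$ and then $t$ are large enough.

It remains to remove the assumption $\mathrm{OPT}\le m$. We have $\|z\|_1\le\sqrt m\,\|u^*\|_2\le\sqrt m\,\mathrm{OPT}$. By Eq. 4, $\sum_eh_e(z_e)$ therefore lies between $\mathrm{OPT}$ and $(2+\sqrt m)\mathrm{OPT}$. One more $\ell_1$ sketch either shows that $\mathrm{OPT}=0$ or gives a power of two $v$ with $\mathrm{OPT}\le v=O(\sqrt m)\mathrm{OPT}$.

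Whenever $v\ge\mathrm{OPT}$, we can multiply the sketch by $m/v$, post-process, and scale back to obtain $\mathrm{OPT}\pm O(\epsilon v)$. Halve $v$ as long as this estimate is at most $v/4$. This preserves $v\ge\mathrm{OPT}$ and ends with $v\le8\,\mathrm{OPT}$, so the last estimate has relative error $O(\epsilon)$. Only $O(\log m)$ powers of two, determined by the input, can occur. A union bound over them and a rescaling of $\epsilon$ finish the proof. □

## 5 Lower Bounds

Suppose that Alice holds $A$, Bob holds $B$, and both know $G$ and share random bits. Alice sends one message, and Bob must output $(1\pm\epsilon)\mathrm{EMD}(A,B)$ with probability $2/3$. A one-pass streaming algorithm gives such a protocol. So does a linear sketch with $q$ rows and polynomially bounded integer entries, using $O(q\log nk)$ bits.

**Theorem 13.** *There is a constant $c>0$ such that, for all sufficiently large $t$, there are unit-length graphs with at most $t$ independent cycles and $n,k\le\operatorname{poly}(t/\epsilon)$ on which the message must have length*

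1. *$\Omega(\epsilon^{-2}t/\log^{10}t)$, if $\epsilon\le c/\log^4t$;*
2. *$\Omega_\epsilon(t^{1-O(\epsilon^{1/4})})$, if $\epsilon\le c$ is fixed and $t$ is large in terms of $\epsilon$.*

We reduce from a variant of Boolean hidden hypermatching. Let $L\ge2$ be even, let $N\ge41$ be odd, and let $s$ be large. Alice has $L$ groups of $s$ blocks, and each block holds $N$ uniformly random signs. Bob has a random position in each block and random permutations $\pi_1,\dots,\pi_L$ of $\{1,\dots,s\}$. His $q$-th *tuple* consists of the selected position in block $\pi_g(q)$ of each group $g$. For each $q$ he also receives $y_q$, which is $\omega$ times the product of Alice's signs on that tuple. Here $\omega$ is a single random sign, which Bob must find.

The proof of the next lemma follows the Fourier method of [10, 18].

**Lemma 14.** *Finding $\omega$ with probability $0.6$ requires a message of $\Omega(Ns^{1-1/L})$ bits.*

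*Proof.* Let $b=Ns^{1-1/L}/20$, and consider a deterministic protocol that sends at most $b-6$ bits. With probability at least $31/32$, the set $\mathcal A$ of Alice's inputs consistent with her message has density at least $2^{-b}$. Fix such a set, and write $\hat a(S)=\mathbb E_{x\in\mathcal A}\prod_{i\in S}x_i$.

The inequality of Kahn, Kalai and Linial [14] states that $\sum_S\rho^{|S|}\hat a(S)^2\le2^{2\rho b}$ for $0\le\rho\le1$. Taking $\rho=\min(1,l/b)$ gives

$$\sum_{|S|=l}\hat a(S)^2\le(4\max(1,b/l))^l .$$

Given Bob's tuples, let $\nu$ be the distribution of their $s$ products when $x$ is uniform in $\mathcal A$. The union of any $j$ specified tuples is uniform among $(\binom sjN^j)^L$ sets of size $jL$. By Cauchy–Schwarz, Parseval's identity and $\binom sj\ge(s/j)^j$,

$$\begin{aligned}
\mathbb E\,\|\nu-\text{uniform}\|_1^2
&\le\sum_{j=1}^s\binom sj^{1-L}N^{-jL}\big(4\max(1,b/(jL))\big)^{jL}\\
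&\le\sum_{j\ge1}\max\Big(\frac4N,\frac{4b}{LNs^{1-1/L}}\Big)^{jL}\le\frac1{99}.
\end{aligned}$$

The distributions of $y$ for the two values of $\omega$ therefore have expected total variation distance at most $1/9$. So Bob succeeds with probability at most $1/2+1/18+1/32<0.6$. □

### 5.1 Reduction Details

**Encoding the signs.** We use the encoding of [12]. For a block $x\in\{\pm1\}^N$ with selected position $\iota$, the players draw a shared random vector $\xi\in\{\pm1\}^N$. Alice sets $a=\operatorname{sign}\langle x,\xi\rangle$ and Bob sets $b=\xi_\iota$. Then $\mathbb E[ab]=\delta x_\iota$, where

$$\delta=2^{1-N}\binom{N-1}{(N-1)/2}=\Theta(N^{-1/2}).$$

In group 1, Bob also multiplies $b$ by the sign $y_q$ of the block's tuple. Each block $e$ now has $\mathbb E[ab]=\delta\sigma_e$ for some sign $\sigma_e$. Given $\omega$, the signs of a tuple are uniform subject to having product $\omega$, and different tuples are independent.

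Repeat the encoding $P$ times, and let $\Sigma_e$ be the sum of the $P$ products $ab$ for block $e$. For a suitable $P=\operatorname{poly}(L,N,\log s)$, Hoeffding's inequality shows that with probability $0.99$,

$$\Sigma_e=\delta P\Big(\sigma_e\pm\frac1{10L^2}\Big)\qquad\text{for all }e.\tag{11}$$

**The graph.** Let $s=r^L$ with $r\ge2$. A Beneš network has $2L$ layers, each a copy of $\{1,\dots,r\}^L$. Two strings in consecutive layers are joined if they agree outside a designated coordinate. The designated coordinates are $1,2,\dots,L,\dots,2,1$, in this order. Every bijection from the first layer to the last can be realized by node-disjoint paths that advance one layer at a time [5].

Arrange $L$ such networks in a ring. Join each output of network $g$ to the corresponding input of the next network by a *connector*, which represents the corresponding block of group $g$. Subdivide each connector into $4P$ edges. Subdivide each network edge into $2W$ edges, where $W=4LP$, and call the resulting path a *wire*. The graph has at most $2L^2r^{L+1}$ independent cycles and does not depend on the players' inputs.

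Bob routes input $\pi_{g-1}(q)$ of network $g$ to output $\pi_g(q)$, with indices taken cyclically. This gives $s$ node-disjoint cycles $C_1,\dots,C_s$ that cover all nodes of the layers. The connectors of $C_q$ are the blocks of tuple $q$.

**The point sets.** Orient all edges forwards around the ring and define a flow $f$ as follows. On a connector, each of the $P$ pairs $(a,b)$ determines four edges, with values

$$2a+2b+1,\qquad-2a-2b+1,\qquad2a-2b-1,\qquad-2a+2b-1 .$$

On the wires of Bob's cycles, the values alternate between $1$ and $-1$. On all other wires they are zero.

Write $f=f^A+f^B$, where $f^A$ consists of the terms $\pm2a$. Alice knows $f^A$ and Bob knows $f^B$. Give node $v$ multiplicity $6+(\partial f^A)_v$ in $A$ and $6-(\partial f^B)_v$ in $B$. These numbers are non-negative, because each node meets at most two edges of the cycles. Both multi-sets have size $6n$, and $\mu=\partial f$.

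**Lemma 15.** *Let $S_q=\sum_{e\in C_q}\Sigma_e$ and $E_0=10PLs+2WL(2L-1)s$. Then*

$$\mathrm{EMD}(A,B)=E_0-2\sum_q|S_q| .$$

*Proof.* We minimize the cost of $f+\lambda$ over circulations $\lambda$. The four values of a pair are $5,-3,-1,-1$ in some order if $a=b$, and $1,1,3,-5$ otherwise. So connector $e$ costs $10P-2\Sigma_e\lambda_e$ when $|\lambda_e|\le1$, and by convexity it never costs less than this expression. A wire $e$ on one of the cycles costs $2W\max(1,|\lambda_e|)$, and any other wire costs $2W|\lambda_e|$. Sending $\operatorname{sign}(S_q)$ units around each $C_q$ attains the stated value.

Conversely, take any circulation. Let $\lambda_q$ be its value on one wire of $C_q$. Let $\Delta_q$ be the total absolute flow on the unused wires, counted once for each endpoint on $C_q$. By conservation, all values along $C_q$ are within $\Delta_q$ of $\lambda_q$. Since $2\sum_{e\in C_q}|\Sigma_e|\le W$, the connectors of $C_q$ save at most

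$$2|S_q||\lambda_q|+W\Delta_q\le2|S_q|+W(|\lambda_q|-1)_++W\Delta_q .$$

The extra cost on the wires is at least $\sum_q\big(2W(|\lambda_q|-1)_++W\Delta_q\big)$. So the net saving is at most $2\sum_q|S_q|$. □

*Proof of Theorem 13.* For $L$ independent uniform signs, let

$$m_0=\mathbb E\Big|\sum_g\sigma_g\Big|\qquad\text{and}\qquad\kappa=\mathbb E\Big[\Big|\sum_g\sigma_g\Big|\prod_g\sigma_g\Big].$$

Conditioned on the product being $\omega$, the mean of $|\sum_g\sigma_g|$ is $m_0+\omega\kappa$. The second difference of $j\mapsto|L-2j|$ is $4$ at the centre and zero elsewhere. Hence

$$|\kappa|=2^{-L}\Big|\sum_j(-1)^j\binom Lj|L-2j|\Big|=2^{2-L}\binom{L-2}{L/2-1}\ge\frac1L .$$

Since $s$ is large and $L\le\log_2s$, Chebyshev's inequality and Eq. 11 show that with probability $0.98$,

$$\frac1{\delta Ps}\sum_q|S_q|=m_0+\omega\kappa\pm\frac1{5L}.$$

By Lemma 15, an estimate of EMD within $\delta Ps/L$ then reveals $\omega$. As $E_0=O(L^3Ps)$, a relative error of $c_1\delta/L^4$ is small enough, for a suitable constant $c_1>0$.

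Consequently, whenever $\epsilon L^4$ is below a small constant, we can choose an odd $N=\Theta(\epsilon^{-2}L^{-8})$ with $N\ge41$ for which a protocol for EMD finds $\omega$ with probability above $0.6$. By Lemma 14, its message has length

$$\Omega(\epsilon^{-2}L^{-8}r^{L-1}).$$

For part 1, take $r=2$ and the largest even $L$ with $4L^22^L\le t$. Then $L\le\log_2t$ and $2^L=\Omega(t/\log^2t)$. For part 2, take a suitable even $L=\Theta(\epsilon^{-1/4})$ and $r=\lfloor(t/(2L^2))^{1/(L+1)}\rfloor$. The bound is then $\Omega_\epsilon(t^{(L-1)/(L+1)})$. In both cases $n$ and $k$ are polynomial in $t/\epsilon$. □
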